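# A Short Proof of the Error Bound in Distributionally Robust Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Liu, Kawano, Dou and Cao that certifies the stability and mean-square error of a reduced linear model through a matrix inequality. We first split that inequality into two smaller ones. The splitting shows that the constraints, as stated in the preprint, have no solution, so the original theorem holds vacuously. We then free one matrix in the statement. The resulting theorem contains the original, its constraints are always feasible, and its proof consists of adding two scalar inequalities. Next, we derive the guarantees over a Wasserstein ambiguity set from one coupling. Finally, we give a convex design procedure and an example that can be checked by hand.

## I. Introduction

A reduced model is most useful when it comes with a bound on its error. For a linear system driven by white noise, the mean-square error depends on the input distribution, which is seldom known exactly. Liu, Kawano, Dou and Cao [1] treat this problem in two stages. Their main theorem [1, Thm. 3.1] gives a stable reduced model and an error bound for a known covariance. Two further results [1, Thms. 3.5 and 3.7] carry the bound over to a Wasserstein ball of distributions.

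*Literature review:* Grigoriadis [2] characterized suboptimal model reduction by linear matrix inequalities coupled through a rank constraint. Convex designs that fix the range of the low-rank variable appear in [3], [4], and [1] builds on them. Factoring the reduction error into a cascade is used for Krylov methods in [5]. Adding dissipation inequalities along an interconnection goes back to Willems [6], and slack matrices are a familiar device in Lyapunov inequalities [7]. The link between covariances and the Wasserstein distance is due to [8]–[10]; our treatment follows the matrix argument in [11]. All statements about [1] concern the arXiv version of March 2025. We have not examined the later journal version.

*Contribution:* The proof of [1, Thm. 3.1] expands a Lyapunov inequality for the augmented system block by block. It then bounds one block, factors the result by a congruence, compares with the solution of a Lyapunov equation, and evaluates a trace. We give two shorter arguments.

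- A single identity shows that the hypotheses of [1, Thm. 3.1] are inconsistent. This proves the theorem as stated, but produces no reduced model.
- A direct argument, which does not use the inconsistency, proves a more general theorem whose hypotheses can always be met. It rests on the fact that a matrix and its transpose have the same norm.

We also prove [1, Thms. 3.5 and 3.7] without quoting any result on optimal transport.

*Organization:* Section II recalls the problem. Section III contains the results, and Section IV turns them into a convex program. Section V gives an example and Section VI concludes. The longer proofs are in the appendices.

*Notation:* The symbols $\prec$ and $\preceq$ denote the strict and non-strict orders on symmetric matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_W^2=z^\top Wz$. A matrix is asymptotically stable if its spectral radius is less than one. The Wasserstein distance $\mathcal W_2(\mathbb P,\bar{\mathbb P})$ is the infimum of $(\mathbb E\|u-\bar u\|^2)^{1/2}$ over all couplings of $u\sim\mathbb P$ and $\bar u\sim\bar{\mathbb P}$. The infimum of the empty set is $+\infty$.

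## II. Distributionally Robust Model Order Reduction

Consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and $A$ asymptotically stable. As in [1], the inputs are i.i.d. with a zero-mean distribution $\mathbb P$. Its covariance $Q\succeq0$ may be singular. When $\mathbb P$ is uncertain, it ranges over

$$\mathbb W_\rho=\{\mathbb P \mid \mathbb P\text{ has zero mean},\ \mathcal W_2(\mathbb P,\mathcal N(0,\bar Q))\le\rho\}, \tag{2}$$

where $\bar Q\succeq0$ and $\rho\ge0$. All initial states have finite second moments.

**Problem 2.1.** Given $1\le r<n$, find an asymptotically stable model

$$\hat x_{k+1}=\hat A\hat x_k+\hat Bu_k,\qquad \hat y_k=\hat C\hat x_k,\qquad \hat x_k\in\mathbb R^r, \tag{3}$$

together with a bound on $J:=\lim_{k\to\infty}\mathbb E\|y_k-\hat y_k\|^2$ that holds for every admissible $\mathbb P$.

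## III. Main Results

We treat a known covariance first and then let the distribution vary.

### A. Error Bound for Certain Distribution

Consider the problem of minimizing $\gamma$, over $\gamma$ and symmetric matrices $P$, $Z$, $H$, subject to

$$P=\begin{bmatrix}P_1&P_2\\P_2^\top&P_3\end{bmatrix}\succ0,\qquad H\succ Z, \tag{4a}$$

$$\Psi=\begin{bmatrix}\Psi_1&\Psi_2\\\Psi_2&\Psi_2\end{bmatrix}\prec0, \tag{4b}$$

$$Z=P_2P_3^{-1}P_2^\top,\qquad \operatorname{rank}Z=r, \tag{4c}$$

$$\operatorname{Tr}\big(C(P_1-Z)C^\top\big)\le\gamma. \tag{4d}$$

Here $P_1$ is $n\times n$, $P_3$ is $r\times r$, and

$$\Psi_1=AP_1A^\top-P_1+BQB^\top,\qquad \Psi_2=AZA^\top-H+BQB^\top .$$

To a feasible point we associate the model

$$\hat A=P_2^\top H^{-1}AP_2P_3^{-1},\qquad \hat B=P_2^\top H^{-1}B,\qquad \hat C=CP_2P_3^{-1}. \tag{5}$$

Throughout, we write

$$S:=P_1-Z,\qquad D:=H-Z.$$

Both matrices are positive definite under (4a) and (4c), the first because it is a Schur complement of $P$. In particular, $H\succ Z$ is automatic when $H=P_1$. **For $H=P_1$, (4) and (5) are exactly the program and the model of [1, Thm. 3.1].**

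**Lemma 3.1.** Condition (4b) is equivalent to

$$AZA^\top+BQB^\top\prec Z+D\qquad\text{and}\qquad ASA^\top+D\prec S. \tag{6}$$

*Proof:* At the vector $(a,\,b-a)$, the quadratic form of $\Psi$ equals $a^\top(\Psi_1-\Psi_2)a+b^\top\Psi_2b$. Moreover, $\Psi_1-\Psi_2=ASA^\top+D-S$. ∎

If $H=P_1$, then $D=S$ and (6) requires $ASA^\top\prec0$, which is impossible because $S\succ0$. The program of [1] therefore has no feasible point, and this already proves [1, Thm. 3.1] as stated. The same obstruction applies to Algorithms 1 and 2 of [1]. Even the non-strict condition $\Psi\preceq0$ would force $A=0$. This is why we leave $H$ free in the main theorem.

**Theorem 3.2.** Let the inputs of (1) have covariance $Q\succeq0$. For every feasible point of (4), the model (5) is asymptotically stable and satisfies $J\le\gamma$. In particular, a minimizer with value $\gamma^*$ gives $J\le\gamma^*$.

*Proof:* See Appendix I. ∎

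The next result is not needed for Theorem 3.2. It shows that freeing $H$ removes the infeasibility and leaves no conservatism. It is a characterization of the kind obtained in [2].

**Proposition 3.3.** Program (4) is feasible for every $Q\succeq0$ and every $1\le r<n$. Its infimum equals the infimum of $J$ over all asymptotically stable models of order $r$.

*Proof:* See Appendix II. ∎

### B. Error Bound for Uncertain Distribution

**Definition 3.4.** The Gelbrich distance $G$ and the Gelbrich ambiguity set are given by

$$G(Q,\bar Q)^2=\operatorname{Tr}\big(Q+\bar Q-2(\bar Q^{1/2}Q\bar Q^{1/2})^{1/2}\big),\qquad \mathbb G_\rho=\{Q\succeq0\mid G(Q,\bar Q)\le\rho\}.$$

Let $\mathbb B(Q)$ be the feasible set of (4). In the Stackelberg game of [1], the designer moves first and must choose a point that stays feasible whichever distribution is then selected. The value $\gamma^\star$ is thus the infimum of $\gamma$ over $\bigcap_{\mathbb P\in\mathbb W_\rho}\mathbb B(\operatorname{Cov}\mathbb P)$. Let $\bar\gamma^\star$ be the infimum over $\bigcap_{Q\in\mathbb G_\rho}\mathbb B(Q)$.

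The next two theorems and their proofs are valid both with $H$ free and with $H=P_1$. In the latter case they give [1, Thms. 3.5 and 3.7].

**Theorem 3.5.** The set of covariances of distributions in $\mathbb W_\rho$ is exactly $\mathbb G_\rho$. Hence $\gamma^\star=\bar\gamma^\star$.

*Proof:* See Appendix III. ∎

To obtain finitely many constraints, [1] replaces all admissible covariances by $\bar Q+\beta^\star I$. Here $\beta^\star$ is the supremum of $\operatorname{Tr}\Delta$ over symmetric $\Delta$ and $E\succeq0$ such that

$$E^2\preceq\bar Q^{1/2}(\bar Q+\Delta)\bar Q^{1/2},\qquad \operatorname{Tr}(\Delta+2\bar Q-2E)\le\rho^2. \tag{7}$$

An explicit constant can be used instead.

**Theorem 3.6.** Let $\beta=\rho^2+2\rho\|\bar Q\|^{1/2}$. Then $\beta\le\beta^\star$. For every real $b\ge\beta$ and every $Q\in\mathbb G_\rho$, we have $\mathbb B(\bar Q+bI)\subseteq\mathbb B(Q)$. Consequently, the value of (4) at $\bar Q+bI$ is at least $\gamma^\star$.

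*Proof:* Appendix III constructs zero-mean $u,\bar u$ with covariances $Q,\bar Q$ and $\mathbb E\|u-\bar u\|^2\le\rho^2$. For a unit vector $a$, the triangle inequality in $L^2$ gives

$$(a^\top Qa)^{1/2}\le(a^\top\bar Qa)^{1/2}+\rho .$$

Squaring yields $Q\preceq\bar Q+\beta I$, and the inclusion follows from (6).

Next, let $w$ be a unit eigenvector for the largest eigenvalue of $\bar Q$, and put $R=\bar Q^{1/2}+\rho ww^\top$. This matrix commutes with $\bar Q^{1/2}$. Hence $\Delta=R^2-\bar Q=\beta ww^\top$ and $E=\bar Q^{1/2}R\succeq0$ satisfy both conditions in (7) with equality, so $\beta^\star\ge\beta$. ∎

## IV. Tractable Convex Optimization Solution

The inequalities (6) are linear in $(Z,D,S)$. Fixing the range of $Z$, as in [1], [3], therefore gives a semidefinite program.

> **Algorithm 1.**
>
> *Step 1.* Set $Q=\bar Q+(\rho^2+2\rho\|\bar Q\|^{1/2})I$.
>
> *Step 2.* Minimize $\operatorname{Tr}(CSC^\top)$, to any desired tolerance, subject to (6). The variables are $S\succ0$, $D\succ0$ and $Z=\operatorname{diag}(Z_1,0)$, where $Z_1\succ0$ is $r\times r$.
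>
> *Step 3.* Return (5) with $H=Z+D$, $P_2=\begin{bmatrix}I_r&0\end{bmatrix}^\top$ and $P_3=Z_1^{-1}$.

Step 2 is always feasible. Indeed, for any $Z_1\succ0$ one can take

$$D=AZA^\top+BQB^\top+I,\qquad S=\sum_{k\ge0}A^k(D+I)(A^\top)^k .$$

With $P_1=Z+S$, every feasible point of Step 2 gives a feasible point of (4). By Theorems 3.2, 3.5 and 3.6, the returned model is asymptotically stable and satisfies $J\le\operatorname{Tr}(CSC^\top)$ for all $\mathbb P\in\mathbb W_\rho$. We do not claim that it is optimal, since both enlarging $Q$ and fixing the range of $Z$ can be conservative.

## V. Numerical Example

Take $r=1$, $\bar Q=1/4$, $\rho=1/2$ and

$$A=\begin{bmatrix}0.5&0\\0.1&0.5\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$

Step 1 gives $Q=1$. Choose $Z=\operatorname{diag}(2,0)$, $D=\operatorname{diag}(0.01,0.04)$ and $S=\operatorname{diag}(0.02,0.06)$. The right sides of (6) exceed the left sides by

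$$10^{-2}\begin{bmatrix}51&-10\\-10&2\end{bmatrix}\succ0\qquad\text{and}\qquad 10^{-4}\begin{bmatrix}50&-10\\-10&48\end{bmatrix}\succ0 .$$

This feasible point gives $\hat A=\hat B=100/201$ and $\hat C=2$, with $J\le0.08$ throughout $\mathbb W_\rho$. For comparison, the stationary output variance of (1) at $Q=1$ is $208/135\approx1.54$.

## VI. Conclusion

The matrix inequality of [1] splits into one condition for the reduced state and one for the state error. As stated in the preprint, the second condition cannot hold. With one matrix freed, both can always be met, and adding the corresponding dissipation inequalities proves the error bound. Choosing the range of $Z$ well remains a nonconvex problem.

## Appendix I. Proof of Theorem 3.2

For $W\succ0$ and any matrix $M$ with the same number of rows,

$$MM^\top\preceq W\iff\|Mz\|_{W^{-1}}\le\|z\|\ \text{ for all }z. \tag{8}$$

Indeed, the left side says $\|M^\top W^{-1/2}\|\le1$ and the right side says $\|W^{-1/2}M\|\le1$. The same equivalence holds with strict inequalities and $z\ne0$.

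Put $U=P_2P_3^{-1/2}$, so that $Z=UU^\top$ and $H=UU^\top+D$. Define

$$\xi_k=P_3^{-1/2}\hat x_k,\qquad e_k=x_k-U\xi_k,\qquad \lambda_k=H^{-1}(AU\xi_k+Bu_k).$$

Then (1), (3) and (5) become

$$\xi_{k+1}=U^\top\lambda_k,\qquad e_{k+1}=Ae_k+D\lambda_k,\qquad y_k-\hat y_k=Ce_k .$$

Consider deterministic inputs $u_k=Q^{1/2}v_k$ with arbitrary $v_k\in\mathbb R^m$. By (6), we may apply (8) to $M=[\,AU\ \ BQ^{1/2}\,]$ with $W=H$, and to $M=[\,AS^{1/2}\ \ D^{1/2}\,]$ with $W=S$. This gives

$$\|\xi_{k+1}\|^2+\|\lambda_k\|_D^2=\|H\lambda_k\|_{H^{-1}}^2\le\|\xi_k\|^2+\|v_k\|^2, \tag{9}$$

$$\|e_{k+1}\|_{S^{-1}}^2\le\|e_k\|_{S^{-1}}^2+\|\lambda_k\|_D^2. \tag{10}$$

For $v_k=0$ and $\xi_k\ne0$, inequality (9) is strict. Thus $\|P_3^{-1/2}\hat AP_3^{1/2}\|<1$, and $\hat A$ is asymptotically stable. Since $A$ is also asymptotically stable, the initial states do not affect $J$, and we set them to zero.

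Adding (9) and (10) cancels $\|\lambda_k\|_D^2$. Summing over time then gives

$$\|e_k\|_{S^{-1}}^2\le\sum_{j<k}\|v_j\|^2 .$$

Write $e_k=\sum_{j<k}F_ju_{k-1-j}$, where $(F_j)$ is the impulse response from $u$ to $e$. The last inequality is the right side of (8) for $M=[\,F_0Q^{1/2}\ \cdots\ F_{k-1}Q^{1/2}\,]$ and $W=S$. Hence $\sum_{j<k}F_jQF_j^\top\preceq S$. For zero-mean i.i.d. inputs with covariance $Q$, it follows that

$$\mathbb E\|y_k-\hat y_k\|^2=\sum_{j<k}\operatorname{Tr}(CF_jQF_j^\top C^\top)\le\operatorname{Tr}(CSC^\top)\le\gamma .$$

The sum is nondecreasing in $k$, so its limit $J$ exists and is at most $\gamma$. ◁

## Appendix II. Proof of Proposition 3.3

Take any asymptotically stable model $(\tilde A,\tilde B,\tilde C)$ of order $r$, with error $\tilde J$, and any $\gamma>\tilde J$. In view of Theorem 3.2, it suffices to construct a feasible point of (4) with this $\gamma$. Put

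$$A_e=\begin{bmatrix}A&0\\0&\tilde A\end{bmatrix},\qquad B_e=\begin{bmatrix}B\\\tilde B\end{bmatrix},\qquad C_e=\begin{bmatrix}C&-\tilde C\end{bmatrix},$$

and let $P=\sum_{k\ge0}A_e^k(B_eQB_e^\top+\varepsilon I)(A_e^\top)^k$. At $\varepsilon=0$ we have $\operatorname{Tr}(C_ePC_e^\top)=\tilde J$. Hence, for small $\varepsilon>0$,

$$P\succ0,\qquad A_ePA_e^\top+B_eQB_e^\top\prec P,\qquad \operatorname{Tr}(C_ePC_e^\top)<\gamma. \tag{11}$$

These conditions are open, so after a small perturbation we may assume that $P_2$ has rank $r$. Define $Z$ by (4c), and put $S=P_1-Z$ and $N=CP_2P_3^{-1}-\tilde C$. Then $C_ePC_e^\top=CSC^\top+NP_3N^\top$, which gives (4d).

By the strict form of (8), $A_ePA_e^\top\prec P$ is equivalent to $A_e^\top P^{-1}A_e\prec P^{-1}$. The upper left block of the latter is $A^\top S^{-1}A\prec S^{-1}$. By (8) again, $ASA^\top\prec S$.

Now set $D=S-ASA^\top-\delta I$ and $H=Z+D$. For small $\delta>0$, we have $D\succ0$ and $ASA^\top+D\prec S$. Moreover,

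$$Z+D-AZA^\top-BQB^\top=P_1-AP_1A^\top-BQB^\top-\delta I .$$

For small $\delta$ this is positive definite, by the upper left block of the second inequality in (11). Thus (4a) and (6) hold, and Lemma 3.1 gives (4b). ◁

## Appendix III. Proof of Theorem 3.5

Take a singular value decomposition $\bar Q^{1/2}Q^{1/2}=O_1\Lambda O_2^\top$. Then $G(Q,\bar Q)^2=\operatorname{Tr}(Q+\bar Q)-2\operatorname{Tr}\Lambda$.

Let $u,\bar u$ be jointly distributed, with zero means and covariances $Q,\bar Q$. Using pseudoinverses, write $u=Q^{1/2}f$ and $\bar u=\bar Q^{1/2}g$ almost surely, where $\mathbb E[ff^\top]\preceq I$ and $\mathbb E[gg^\top]\preceq I$. By the Cauchy–Schwarz inequality, $K=\mathbb E[fg^\top]$ has norm at most one. The diagonal entries of $O_2^\top KO_1$ are therefore at most one, and

$$\mathbb E\|u-\bar u\|^2=\operatorname{Tr}(Q+\bar Q)-2\operatorname{Tr}(O_2^\top KO_1\Lambda)\ge G(Q,\bar Q)^2 .$$

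So every distribution in $\mathbb W_\rho$ has its covariance in $\mathbb G_\rho$.

Conversely, the choice $g\sim\mathcal N(0,I)$ and $f=O_2O_1^\top g$ gives equality, and it couples $\mathcal N(0,Q)$ with $\mathcal N(0,\bar Q)$. So every $Q\in\mathbb G_\rho$ is the covariance of a distribution in $\mathbb W_\rho$. The two games thus impose the same constraints and have the same value. ◁
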